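\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\renewcommand{\hat}{\widehat}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tDR}{\hat{\theta}_{\mathrm{DR}}(t)}

\title{\textbf{A Short Proof of Asymptotic Normality for Doubly Robust Estimators of Causal Derivative Effects}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Chen (2025) introduced a doubly robust (DR) kernel estimator for the derivative of a dose-response curve. Their main theorem says that it is asymptotically linear and normal if either nuisance model is correct. We give a proof of about one page, based on an exact identity for the mean of the score. The identity also exposes a term that the original argument loses. For $L_2$-convergent nuisance estimators and bandwidth $h$, this term is negligible when $nh^5=O(1)$, which covers the recommended bandwidth. It is negligible over the whole stated range $nh^7=O(1)$ if the derivative of the fitted density also converges. Without some such condition the theorem is false, and we show that its conclusions hold exactly when the term vanishes. The companion theorem without positivity follows by reweighting the outcome.
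\end{abstract}

\section{Introduction}

This paper concerns the large-sample theory for the derivative effect $\theta(t)=\frac{d}{dt}\E[Y(t)]$, where $Y(t)$ is the potential outcome at level $t$ of a continuous treatment. \citet{ZC}, hereafter ZC, estimate $\theta(t)$ by averaging a fitted slope and correcting it with kernel-weighted residuals from a fitted tangent line. Their Theorem 1 gives an asymptotically linear expansion and a normal limit under positivity. Their Theorem 6 does the same for an additive model without positivity.

The proof in ZC splits the error into eight terms. It multiplies third-order expansions of the regression function, the conditional density, and the reciprocal of the working density, and it treats the two robustness cases separately. The whole argument is then repeated without positivity. Most of this work can be avoided, because the cancellations behind double robustness hold exactly, before anything is expanded.

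One qualification is needed. The main text of ZC does not say in which sense the nuisance estimators converge, and their Appendix F specifies $L_2$ convergence. Under that reading the theorem is false when $nh^5\to\infty$, so it cannot be proved verbatim. We prove an expansion over the full bandwidth range, which gives their conclusions, with their constants, whenever those conclusions are true. We do so under their hypotheses and three conditions that their proof uses without listing them. We also show that none of the three can be omitted.

\subsection{Contributions and Outline of the Paper}

\hspace{4pt}{\bf 1. A Short Proof:} Theorem~\ref{thm:pos} in Section~\ref{sec:pos} follows from one identity, one variance bound, and Lyapunov's theorem. The two robustness cases are handled together and share one bias formula. The densities need one derivative rather than three.

{\bf 2. The Exact Range of Validity:} Theorem~\ref{thm:pos} gives a necessary and sufficient condition for the conclusions of ZC, and Corollary~\ref{cor:pos} gives simple sufficient ones. Counterexamples are in Section~\ref{sec:fail}.

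{\bf 3. A Reduction Without Positivity:} In Section~\ref{sec:nopos}, we obtain the result without positivity by applying Theorem~\ref{thm:pos} to a reweighted outcome.

\subsection{Other Related Works}

The estimators, their influence functions, and the bias constants are due to ZC, whose argument draws on \citet{CL}. We know of no other proof for these estimators. Separating an oracle average, an empirical process term, and a drift is the usual scheme under sample splitting \citep{DML,Kennedy}. A general version for local functionals is given by \citet{CNS}. Their normal limit requires both nuisance estimators to be consistent, so it does not cover the theorem considered here.

Our identity adapts the mixed bias property \citep{RSR} to an outcome model that fits only a tangent line. The operator $D$ used to write it is a kernel form of differentiation by integration, often named after Lanczos; see \citet{DK} for its history. Fixed covariate weights as a response to limited overlap are discussed by \citet{CL}. Different DR derivative estimators are analyzed by \citet{Zeng} and \citet{Ham}, and the latter also use an exact bias identity. Our proofs invoke none of these results.

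\subsection{Notations}

The point $t$ is fixed, $x$ is a running treatment value, and a prime means $\partial/\partial x$. We write $\P$ and $\Pn$ for the population and sample averages and set $\Gn=\sqrt n(\Pn-\P)$. Fitted functions are held fixed in all expectations. For functions of the covariates $S$, $\norm{\cdot}$ is the $L_2(\P)$ norm. For functions of $(x,s)$, we put
\[
\norm{F}_h=\sup_{|x-t|\le h}\norm{F(x,S)}.
\]
The symbol $\lesssim$ means inequality up to a nonrandom constant that does not depend on $n$.

\section{Basic Framework and the DR Estimator}
\label{sec:frame}

We observe $n$ i.i.d.\ copies of $(Y,T,S)$, with treatment $T\in\mathcal T\subset\mathbb R$ and covariates $S\in\mathcal S$. Let $p(x|s)$ be the conditional density of $T$, let $\mu(x,s)=\E(Y|T=x,S=s)$, and let $\beta=\mu'$. The identification conditions of ZC give $\theta(t)=\E[\beta(t,S)]$, and we use them only through this formula.

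A \emph{line} is a function $\ell(x,s)=a(s)+(x-t)b(s)$. Let $\ell_0$ be the line with coefficients $\mu(t,\cdot),\beta(t,\cdot)$. Let $\hat\ell$ have the fitted coefficients $\hat\mu(t,\cdot),\hat\beta(t,\cdot)$, and let $\bar\ell$ have their limits $\bar\mu(t,\cdot),\bar\beta(t,\cdot)$, which are fixed bounded functions. The fitted conditional density is $\hat p$, and its fixed limit is $\bar p$. Evaluating a line at $t$ and $t\pm h$ shows that
\begin{equation}\label{eq:line}
\max\{\norm a,h\norm b\}\le\norm{\ell}_h\le\norm a+h\norm b .
\end{equation}
Thus $\norm{\hat\ell-\ell_0}_h$ is equivalent to the outcome error $\norm{\hat\mu-\mu}+h\norm{\hat\beta-\beta}$ at $t$ used by ZC.

For a kernel $K$ with moments $\kappa_j=\int u^jK(u)\,du$, set
\[
k_h(x)=\frac{1}{\kappa_2\sqrt h}\Big(\frac{x-t}{h}\Big)K\Big(\frac{x-t}{h}\Big).
\]
The DR estimator of ZC is
\begin{equation}\label{eq:DR}
\tDR=\Pn\bigg[\frac{k_h(T)}{h^{3/2}}\cdot\frac{Y-\hat\ell(T,S)}{\hat p(T|S)}+\hat\beta(t,S)\bigg].
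\end{equation}
For a line $\ell$ with slope $b$ and a working density $q$, define the scores
\[
\phi(\ell,q)=k_h(T)\,\frac{Y-\ell(T,S)}{q(T|S)},\qquad
\psi(\ell,q)=\phi(\ell,q)+h^{3/2}\,[b(S)-\theta(t)].
\]
A hat or a bar on $\phi$ or $\psi$ means evaluation at $(\hat\ell,\hat p)$ or $(\bar\ell,\bar p)$. Then $\sqrt{nh^3}\,[\tDR-\theta(t)]=\sqrt n\,\Pn\hat\psi$, and $\sqrt n\,\Pn\bar\psi$ is the linear term in the theorem of ZC. Finally, put
\[
r=\mu-\ell_0,\qquad \hat w=\frac{p}{\hat p},\qquad \bar w=\frac{p}{\bar p},\qquad
D[F]=\frac{1}{h\kappa_2}\int uK(u)\,\E[F(t+hu,S)]\,du .
\]

\section{Nonparametric Inference on $\theta(t)$ With Positivity}
\label{sec:pos}

\subsection{Regularity Conditions}

Below, $C$ and $c$ are positive constants, and $I\subset\mathcal T$ is a compact interval with $t$ in its interior.

\begin{assump}[Smoothness and moments]\label{a:model}
We have $\theta(t)=\E[\beta(t,S)]$, and on $I\times\mathcal S$:
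\begin{enumerate}[label=(\alph*),nosep]
\item $\mu$ is three times continuously differentiable in $x$, and $|\mu|,|\mu'|,|\mu''|,|\mu'''|\le C$;
\item $p$ and $\bar p$ are continuously differentiable in $x$, with $p,\bar p,|p'|,|\bar p'|\le C$ and $\bar p\ge1/C$;
\item $\E(|Y|^{2+c}\,|\,T=x,S=s)\le C$ and $\Var(Y|T=x,S=s)\ge\sigma^2(s)$, where $\E[\sigma^2(S)p(t|S)]>0$.
\end{enumerate}
\end{assump}

\begin{assump}[Kernel and bandwidth]\label{a:kernel}
$K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$. Moreover, $h\to0$, $nh\to\infty$, and $nh^7=O(1)$.
\end{assump}

\begin{assump}[Nuisance estimators]\label{a:nuis}
The pair $(\hat\ell,\hat p)$ is fitted on an independent sample, and:
\begin{enumerate}[label=(\alph*),nosep]
\item $\norm{\hat\ell-\bar\ell}_h+\norm{\hat p-\bar p}_h=o_P(1)$, and $\hat p\ge1/C$ on $[t-h,t+h]\times\mathcal S$ with probability tending to one;
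\item $\bar\ell=\ell_0$ or $\bar p=p$;
\item $\sqrt{nh}\,\norm{\hat p-p}_h\,\norm{\hat\ell-\ell_0}_h=o_P(1)$.
\end{enumerate}
\end{assump}

\begin{remark}\label{rem:tacit}
Apart from three items, these conditions follow from the hypotheses of Theorem 1 of ZC, as restated in their Appendix F. Their proof uses all three. The point $t$ is interior, which they need to extend kernel integrals to $\mathbb R$ (F.3.1). The fitted density is bounded below, which they need to remove it from denominators (F.3.3). The moment bound holds conditionally on $(T,S)$, which is how they apply it (F.3.6). As in ZC, the fitted slope need only satisfy $h\norm{\hat\beta-\bar\beta}=o_P(1)$ in Assumption~\ref{a:nuis}(a).
\end{remark}

\subsection{Asymptotic Theory}

\begin{theorem}[Expansion and normal limit of $\tDR$]\label{thm:pos}
Let Assumptions~\ref{a:model}--\ref{a:nuis} hold. Define $V_\theta(t)=\P\bar\phi^2$,
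\[
B_\theta(t)=\frac{\kappa_4}{6\kappa_2}\,\E\big[(\bar w\mu'''+3\bar w'\mu'')(t,S)\big],
\qquad
\Delta_n=\sqrt{nh^3}\;D[(\hat w-\bar w)\,r].
\]
Then $V_\theta(t)$ stays bounded away from $0$ and $\infty$ as $n\to\infty$, and
\begin{gather}
\sqrt{nh^3}\,\big[\tDR-\theta(t)\big]=\sqrt n\,\Pn\bar\psi+\Delta_n+o_P(1),\label{eq:lin}\\
V_\theta(t)^{-1/2}\Big\{\sqrt{nh^3}\,\big[\tDR-\theta(t)-h^2B_\theta(t)\big]-\Delta_n\Big\}\stackrel{d}{\to}\mathcal N(0,1).\label{eq:clt}
\end{gather}
Each of \eqref{eq:lin} and \eqref{eq:clt} remains true with $\Delta_n$ deleted if and only if $\Delta_n=o_P(1)$.
\end{theorem}

With $\Delta_n$ deleted, \eqref{eq:lin} and \eqref{eq:clt} are the two conclusions of ZC. Their variance $V_\theta(t)$ depends on $h$, so we have divided by its square root. Substituting $\bar w'=[p'-p\,(\log\bar p)']/\bar p$ gives their first formula for $B_\theta(t)$, and setting $\bar w\equiv1$ gives their second.

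\begin{corollary}[The conclusions of ZC]\label{cor:pos}
Under Assumptions~\ref{a:model}--\ref{a:nuis}, both \eqref{eq:lin} and \eqref{eq:clt} hold without $\Delta_n$ in each of the following cases.
\begin{enumerate}[label=(\roman*),nosep]
\item $\sqrt{nh^5}\,\norm{\hat p-\bar p}_h=o_P(1)$. This is automatic if $nh^5=O(1)$, or if $\norm{\hat p-\bar p}_h=o_P(h)$.
\item $\hat p$ is continuously differentiable in $x$ and $\sqrt{nh^7}\,\norm{\hat p\,'-\bar p'}_h=o_P(1)$. This rate is automatic if $\norm{\hat p\,'-\bar p'}_h=o_P(1)$.
\item $\bar p=p$ and $h^2=O_P(\norm{\hat\ell-\ell_0}_h)$. This is automatic if $\norm{\bar\mu(t,S)-\mu(t,S)}>0$.
\end{enumerate}
\end{corollary}

The proofs are in Appendices~\ref{app:pos} and~\ref{app:cor}. Case (i) includes the bandwidth $h\asymp n^{-1/5}$ that ZC recommend. By case (ii), their theorem holds for every bandwidth they allow if convergence of $\hat p$ is understood to include its first derivative.

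\section{Failure of the Normal Limit Without These Conditions}
\label{sec:fail}

Even the exact tangent line misses $\mu$ by the remainder $r=O(h^2)$. Assumption~\ref{a:nuis}(c) does not control the product of $r$ with the density error, and $\Delta_n$ measures that product.

\begin{proposition}[Counterexamples]\label{prop:fail}
There are examples of the following kinds, all satisfying the hypotheses listed for Theorem 1 in Appendix F of ZC.
\begin{enumerate}[label=(\alph*),nosep]
\item For any bandwidth with $nh^5\to\infty$ and $nh^7$ convergent, Assumptions~\ref{a:model}--\ref{a:nuis} hold, $\hat\ell=\ell_0$, and $\hat p\to p$ uniformly, but $\sqrt{nh^3}\,[\tDR-\theta(t)-h^2B_\theta(t)]\to\infty$ in probability.
\item For $h=n^{-1/5}$ and each of the three items in Remark~\ref{rem:tacit}, the other two items hold, but the normal limit of ZC fails.
\end{enumerate}
\end{proposition}

The examples are constructed in Appendix~\ref{app:fail}. Part (a) points to the treatment of Term XIc in Section F.3.5 of ZC. In one branch, the supremum of the density error is taken outside an integral against the signed function $u^3K(u)$, after which $\kappa_3=0$ is used. This produces a factor $h^2$ where only $h$ is available. In the other branch, a rate for $\hat p$ is deduced from the product condition, which requires the outcome error to stay away from zero.

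\section{Nonparametric Inference on $\theta(t)$ Without Positivity}
\label{sec:nopos}

Now consider the additive model $\mu(x,s)=\bar m(x)+\eta(s)$, in which $\beta(t,s)=\bar m'(t)=\theta(t)$ for every $s$. Let $p_S$ be the density of $S$. Let $f$ be the joint density of $(T,S)$, with estimator $\hat f$ and fixed limit $\bar f$. For a probability density $g$ on $\mathcal S$, put
\[
\hat\theta_g=\Pn\bigg[\frac{k_h(T)\,g(S)}{h^{3/2}}\cdot\frac{Y-\hat\ell(T,S)}{\hat f(T,S)}\bigg]+\int\hat\beta(t,s)\,g(s)\,ds .
\]
The bias-corrected DR estimator of ZC is $\hat\theta_{\hat g}$, where $\hat g$ is their fitted interior density $\hat p_\zeta(\cdot|t)$. Its limit is a fixed probability density $\bar g$. Write $G=\{\bar g>0\}$, and let $\rho=\bar g/p_S$ on $G$ and $\rho=0$ elsewhere.

\begin{assump}[Additive model]\label{a:nopos}
The functions $\hat\ell,\hat f,\hat g$ are fitted on an independent sample, and:
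\begin{enumerate}[label=(\alph*),nosep]
\item $\bar m$ is three times continuously differentiable on $I$, and $\eta$ is bounded. At points of $I\times\mathcal S$ where $f>0$, we have $\E(|Y|^{2+c}\,|\,T=x,S=s)\le C$ and $\Var(Y|T=x,S=s)\ge1/C$.
\item $f,p_S,\bar g\le C$. On $I\times G$, the functions $f,\bar f$ are continuously differentiable in $x$, with $f>0$, $1/C\le\bar f\le C$, and $|f'|,|\bar f'|\le C$.
\item With probability tending to one, $p_S\ge1/C$ on $\{\bar g+\hat g>0\}$, and $\hat f\ge1/C$ wherever $f>0$ and $|x-t|\le h$.
\item Either $\bar\ell=\ell_0$ or $\bar f=f$. In addition,
\begin{gather*}
\norm{\hat\ell-\bar\ell}_h+\norm{\hat f-\bar f}_h+(1+\sqrt{nh^5})\norm{\hat g-\bar g}=o_P(1),\\
\sqrt{nh}\,\big(\norm{\hat g-\bar g}+\norm{\hat f-f}_h\big)\norm{\hat\ell-\ell_0}_h=o_P(1).
\end{gather*}
\end{enumerate}
\end{assump}

The requirement $f>0$ on $I\times G$ is the interior support condition of ZC. The lower bounds on $\bar f$, $p_S$, and $\hat f$ are the ones invoked in their Sections I.3.1--I.3.3. Our rate for $\hat g$ is weaker than their condition $\sqrt{nh^3}\,\norm{\hat g-\bar g}\to0$ with $nh^3\to\infty$.

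\begin{theorem}[Expansion and normal limit without positivity]\label{thm:nopos}
Under Assumptions~\ref{a:kernel} and~\ref{a:nopos}, the conclusions of Theorem~\ref{thm:pos} and Corollary~\ref{cor:pos} hold for $\hat\theta_{\hat g}$. Here $p,\hat p,\bar p$ are replaced by $f,\hat f,\bar f$, so that $\hat w=f/\hat f$ and $\bar w=f/\bar f$, and
\begin{gather*}
\bar\phi=k_h(T)\,\bar g(S)\,\frac{Y-\bar\ell(T,S)}{\bar f(T,S)},\qquad
\bar\psi=\bar\phi+h^{3/2}\Big[\int\bar\beta(t,s)\bar g(s)\,ds-\theta(t)\Big],\\
B_\theta(t)=\frac{\kappa_4}{6\kappa_2}\int\big[\bar w(t,s)\bar m'''(t)+3\bar w'(t,s)\bar m''(t)\big]\bar g(s)\,ds,\qquad
\Delta_n=\sqrt{nh^3}\;D[\rho\,(\hat w-\bar w)\,r].
\end{gather*}
\end{theorem}

The proof is in Appendix~\ref{app:nopos}. With $\Delta_n$ deleted, these are the conclusions of Theorem 6 of ZC. The example behind Proposition~\ref{prop:fail}(a) is additive, so $\Delta_n$ cannot be deleted unconditionally here either.

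\section{Discussion}

Both theorems rest on the fact that the mean of the score is a product of nuisance errors plus a smoothed Taylor remainder. Two points remain for further study.

{\bf 1. Wider bandwidths:} At $h\asymp n^{-1/7}$, removing the smoothing bias $h^2B_\theta(t)$ does not by itself center the estimator. A bias correction at this bandwidth must also control $\Delta_n$, for instance through Corollary~\ref{cor:pos}(ii).

{\bf 2. Uniform inference:} Our results are pointwise in $t$, as are the two theorems they address. The identity \eqref{eq:id} holds at every interior point, but confidence bands also need a maximal inequality and a Gaussian approximation, which we have not considered.

\newpage
\begin{center}{\Large\bf Supplementary Materials}\end{center}
\appendix

\section{Proof of Theorem~\ref{thm:pos}}
\label{app:pos}

Take $n$ large enough that $[t-h,t+h]\subset I$. All pointwise bounds below are on this window. We condition on the training sample and work on the event that $\hat p\ge1/C$ and $\norm{\hat\ell-\bar\ell}_h\le1$. Its probability tends to one, and off it we may set $\Delta_n=0$.

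The definition of $D$ and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:D}
D\big[a(s)(x-t)^j\big]=h^{j-1}\,\frac{\kappa_{j+1}}{\kappa_2}\,\E[a(S)],
\qquad
|D[F_1F_2]|\lesssim h^{-1}\norm{F_1}_h\norm{F_2}_h .
\end{equation}
Since $K$ is symmetric, $D$ annihilates even powers of $x-t$ and sends a line to its mean slope.

\subsection{The Mean}

Let $(\ell,q)$ be $(\hat\ell,\hat p)$ or $(\bar\ell,\bar p)$, let $b$ be the slope of $\ell$, and let $w=p/q$. Conditioning on $(T,S)$ gives $\P\phi(\ell,q)=h^{3/2}D[w(\mu-\ell)]$. By \eqref{eq:D}, $\E[b(S)]-\theta(t)=-D[\ell_0-\ell]$. Since $\mu=\ell_0+r$, we obtain the exact identity
\begin{equation}\label{eq:id}
\boxed{\;h^{-3/2}\,\P\psi(\ell,q)=D\big[(w-1)(\ell_0-\ell)\big]+D[w\,r].\;}
\end{equation}
At $(\bar\ell,\bar p)$, the first term is zero by Assumption~\ref{a:nuis}(b). At $(\hat\ell,\hat p)$, it is $o_P((nh^3)^{-1/2})$ by \eqref{eq:D} and Assumption~\ref{a:nuis}(c), because $|\hat w-1|\lesssim|\hat p-p|$. Subtracting the two identities gives
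\begin{equation}\label{eq:drift}
\sqrt n\,\P(\hat\psi-\bar\psi)=\Delta_n+o_P(1).
\end{equation}
Both $r$ and $r'$ vanish at $t$, so $\bar w$ needs only a first-order expansion. With all coefficients evaluated at $(t,s)$,
\[
(\bar w r)(t+v,s)=\tfrac12\bar w\mu''\,v^2+\tfrac16(\bar w\mu'''+3\bar w'\mu'')\,v^3+o(v^3).
\]
The remainder is $\lesssim|v|^3$ uniformly in $s$. Hence \eqref{eq:D} and dominated convergence yield
\begin{equation}\label{eq:bias}
h^{-3/2}\,\P\bar\psi=D[\bar w r]=h^2B_\theta(t)+o(h^2).
\end{equation}

\subsection{Asymptotic Linearity}

We have
\[
\hat\psi-\bar\psi=k_h(T)\bigg[\Big(\frac1{\hat p}-\frac1{\bar p}\Big)(Y-\bar\ell)-\frac{\hat\ell-\bar\ell}{\hat p}\bigg]+h^{3/2}(\hat\beta-\bar\beta)(t,S).
\]
The quantities $\int k_h^2$, $p$, $1/\hat p$, $1/\bar p$, and $\E[(Y-\bar\ell)^2|T,S]$ are bounded. Using \eqref{eq:line} for the last term, we get
\[
\P(\hat\psi-\bar\psi)^2\lesssim\norm{\hat p-\bar p}_h^2+\norm{\hat\ell-\bar\ell}_h^2=o_P(1).
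\]
By Chebyshev's inequality given the training sample, $\Gn(\hat\psi-\bar\psi)=o_P(1)$. Adding \eqref{eq:drift} proves \eqref{eq:lin}.

\subsection{Asymptotic Normality}

The same bounds give $V_\theta(t)\lesssim1$. In the other direction,
\[
V_\theta(t)\gtrsim\int u^2K^2(u)\,\E[\sigma^2(S)\,p(t+hu|S)]\,du,
\]
which has a positive lower limit by Fatou's lemma. As $|\bar\psi-\bar\phi|\lesssim h^{3/2}$ and $\P\bar\psi\to0$, we have $\Var(\bar\psi)=V_\theta(t)+o(1)$. Also $\P|\bar\psi|^{2+c}\lesssim1+\int|k_h|^{2+c}\lesssim h^{-c/2}$, so the Lyapunov ratio is $O((nh)^{-c/2})\to0$. Therefore
\[
Z_n:=V_\theta(t)^{-1/2}\,\Gn\bar\psi\stackrel d\to\mathcal N(0,1).
\]
By \eqref{eq:lin}, \eqref{eq:bias}, and $nh^7=O(1)$, the left side of \eqref{eq:clt} is $Z_n+o_P(1)$. This proves \eqref{eq:clt}.

The last assertion is immediate for \eqref{eq:lin}, and so is sufficiency for \eqref{eq:clt}. Conversely, suppose that $Z_n+\delta_n\stackrel d\to\mathcal N(0,1)$, where $\delta_n=V_\theta(t)^{-1/2}\Delta_n$. Since $\delta_n$ depends only on the training sample, it is independent of $Z_n$. Dividing characteristic functions shows that the characteristic function of $\delta_n$ tends to $1$. Hence $\Delta_n=o_P(1)$. \qed

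\section{Proofs of Corollary~\ref{cor:pos} and Proposition~\ref{prop:fail}}

\subsection{Proof of Corollary~\ref{cor:pos}}
\label{app:cor}

Put $e=\hat w-\bar w=p\,(1/\hat p-1/\bar p)$. Since $|e|\lesssim|\hat p-\bar p|$ and $|r|\lesssim h^2$, the bound in \eqref{eq:D} gives $|\Delta_n|\lesssim\sqrt{nh^5}\,\norm{\hat p-\bar p}_h$. This settles case (i). Case (iii) implies case (i) by Assumption~\ref{a:nuis}(c).

In case (ii), differentiation gives $|e'|\lesssim|\hat p-\bar p|+|\hat p\,'-\bar p'|$. Let $e_0(s)=e(t,s)$ and $r_2=\frac12\mu''(t,s)(x-t)^2$. Then $D[e_0r_2]=0$ and $|r-r_2|\lesssim h^3$. Minkowski's integral inequality gives $\norm{e-e_0}_h\le h\norm{e'}_h$. By \eqref{eq:D},
\[
|\Delta_n|=\sqrt{nh^3}\,\big|D[(e-e_0)r]+D[e_0(r-r_2)]\big|\lesssim\sqrt{nh^7}\,\big(\norm{e'}_h+\norm e_h\big)=o_P(1).
\]
\qed

\subsection{Proof of Proposition~\ref{prop:fail}}
\label{app:fail}

Let $S,W\sim\mathrm{Uniform}[0,1]$, $T\sim\mathrm{Uniform}[-1,1]$, and $Z\sim\mathcal N(0,1)$ be independent, and let $Y=Y(T)$. Take $\bar p=p=1/2$ and any kernel allowed by ZC. Unless stated otherwise, $t=0$, $\hat p=p$, and $\hat\ell=\bar\ell=0$. In every example $\ell_0=0$, $\theta(t)=B_\theta(t)=0$, and $V_\theta(t)\asymp1$. The product in Assumption~\ref{a:nuis}(c) is always zero.

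$\bullet$ {\bf Part (a):} Let $Y(x)=x^2+Z$, $\varepsilon=(nh^5)^{-1/4}$, and
\[
\hat p(x|s)=\tfrac12\,[1-\varepsilon\sin(x/h)].
\]
For large $n$ this is a density on $[-1,1]$ that is at least $1/4$, and it tends to $p$ uniformly. Here $r=x^2$. Since $u^3\sin u>0$ for $0<|u|\le1$,
\[
\Delta_n=\frac{\varepsilon\sqrt{nh^5}}{\kappa_2}\int\frac{u^3\sin u}{1-\varepsilon\sin u}\,K(u)\,du
\ge\frac{(nh^5)^{1/4}}{2\kappa_2}\int u^3\sin(u)\,K(u)\,du\to\infty .
\]
The claim follows from \eqref{eq:clt}.

$\bullet$ {\bf Part (b), a boundary point:} Let $t=-1$, $Y(x)=Z$, and $\hat\ell=\bar\ell\equiv1$. Then $\tDR$ has mean $-(h\kappa_2)^{-1}\int_0^1uK(u)\,du\to-\infty$ and variance $O((nh^3)^{-1})\to0$.

$\bullet$ {\bf Part (b), no lower bound on $\hat p$:} Let $Y(x)=Z$. For $s\le h$, set $\hat p=h/2$ on $|x|\le h$ and spread the remaining mass evenly over $h<|x|\le1$. Then $\norm{\hat p-p}_h\le\sqrt h$. Given all $(T_i,S_i)$, the variable $\sqrt{nh^3}\,\tDR$ is centered normal with variance at least $4h^{-2}\,\Pn[k_h^2\mathbf 1_{\{S\le h\}}]$. This average has mean $\asymp h$ and variance $O(1/n)=o(h^2)$. The conditional variance therefore diverges in probability.

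$\bullet$ {\bf Part (b), only an unconditional moment:} Let $Y(0)=Z$. For $x\ne0$, let $Y(x)=|x|^{-3}Z$ if $W\le x^6$, and $Y(x)=xZ$ otherwise. The conditional variance lies in $[1,2]$, and $\E|Y|^{9/4}\lesssim1+\E|T|^{-3/4}<\infty$. The probability that some observation has $|T|\le h$ and $W\le T^6$ is at most $nh^7\to0$. Off that event, $\sqrt{nh^3}\,\tDR=2\sqrt n\,\Pn[k_h(T)\,TZ]=O_P(h)$, so the limit is degenerate. \qed

\begin{remark}
Appendix F of ZC also records rates for two auxiliary estimators. For regression adjustment, Markov's inequality gives $\Pn\hat\beta(t,S)-\theta(t)=O_P(\norm{\hat\beta-\beta}+n^{-1/2})$. The inverse probability weighting estimator is \eqref{eq:DR} with $\hat\ell=0$. By \eqref{eq:id}, its bias is $D[(\hat w-1)\mu]+D[r]$, so its error is
\[
O_P\big(h^2+(nh^3)^{-1/2}+h^{-1}\norm{\hat p-p}_h\big).
\]
The factor $h^{-1}$ is absent from their bound but is needed. Taking $Y(x)=1+Z$ and $\varepsilon=h$ in part (a) gives a bias that stays away from zero.
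\end{remark}

\section{Proof of Theorem~\ref{thm:nopos}}
\label{app:nopos}

We condition on the training sample and work on the event that Assumption~\ref{a:nopos}(c) holds and $\norm{\hat\ell-\bar\ell}_h+\norm{\hat g-\bar g}\le1$. Slopes are evaluated at $t$.

\subsection{Replacing $\hat g$ by $\bar g$}

Let $\gamma=\norm{\hat g-\bar g}$ and $\alpha=(\hat g-\bar g)/\hat f$. Since $\int(\hat g-\bar g)=0$ and $\beta$ is constant in $s$,
\[
\sqrt{nh^3}\,(\hat\theta_{\hat g}-\hat\theta_{\bar g})
=\sqrt n\,\Pn[k_h\alpha(Y-\mu)]+\sqrt n\,\Pn[k_h\alpha(\mu-\hat\ell)]+\sqrt{nh^3}\int(\hat\beta-\beta)(\hat g-\bar g)\,ds .
\]
Wherever $\hat g\ne\bar g$, both $1/p_S$ and $p=f/p_S$ are bounded. Almost surely on $\{|T-t|\le h\}$, we also have $|\alpha|\lesssim|\hat g-\bar g|$. The first term is thus centered with variance $\lesssim\gamma^2$. By Cauchy--Schwarz and $\int|k_h|\lesssim\sqrt h$, the second has mean absolute value $\lesssim\sqrt{nh}\,\gamma\,(\norm{\hat\ell-\ell_0}_h+h^2)$. By Cauchy--Schwarz and \eqref{eq:line}, the third is $\lesssim\sqrt{nh}\,\gamma\,\norm{\hat\ell-\ell_0}_h$ in absolute value. All three are $o_P(1)$ by Assumption~\ref{a:nopos}(d).

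\subsection{Reduction to Theorem~\ref{thm:pos}}

Define new data $(Y^*,T^*,S)$ with $Y^*=\rho(S)Y$. Set $T^*=T$ if $S\in G$, and otherwise draw $T^*$ independently and uniformly from $I$. The regression function is $\rho\mu$, and its mean slope is $\int\bar m'(t)\bar g(s)\,ds=\theta(t)$. Use the lines $\rho\hat\ell$ and $\rho\bar\ell$. On $G$, the conditional density is $p^*=f/p_S$, and we take $\hat p^{\,*}=\hat f/p_S$ and $\bar p^*=\bar f/p_S$. Off $G$, all three densities equal $1/|I|$ on $I$.

The weight $\rho$ is bounded, and $1/C\le p_S\le C$ on $G$. Hence every error norm in the new model is at most a constant times its counterpart in the original one. Assumptions~\ref{a:model}--\ref{a:nuis} therefore hold with a larger constant. For the variance condition we take $\sigma^2=\rho^2/C$ and use $f(t,\cdot)>0$ on $G$.

Theorem~\ref{thm:pos} now applies, and its $\bar\phi$, $B_\theta(t)$, and $\Delta_n$ are those displayed in Theorem~\ref{thm:nopos}. Its estimator and its linear term are
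\[
\hat\theta_{\bar g}+(\Pn-\P)(\rho\hat\beta)
\qquad\text{and}\qquad
\sqrt n\,\Pn\bar\psi+h^{3/2}\,\Gn(\rho\bar\beta),
\]
with $\bar\psi$ as in Theorem~\ref{thm:nopos}. Since $\bar\beta$ is bounded and $h\norm{\hat\beta-\bar\beta}\le1$, Chebyshev's inequality shows that $h^{3/2}\Gn(\rho\hat\beta)$ and $h^{3/2}\Gn(\rho\bar\beta)$ are $O_P(\sqrt h)$. All conclusions of Theorem~\ref{thm:pos} thus pass to $\hat\theta_{\bar g}$, and then to $\hat\theta_{\hat g}$.

Cases (i) and (ii) of Corollary~\ref{cor:pos}, stated for $\hat f$ and $\bar f$, imply the same cases in the new model. Case (iii) implies case (i) by Assumption~\ref{a:nopos}(d). \qed

\end{document}
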